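\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sm}{\operatorname{sm}}

\begin{document}

\title{Two-Sided Regularized Policy Iteration and the Exact Horizon Exponent of Planning with a Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized policy iteration is Newton's method for the smoothed Bellman equation, and its convergence does not depend on the number of states. We ask what a Newton step costs when the model can only be simulated, and whether any other method can do better. We answer both questions for entropy and Kullback--Leibler regularization. Let the total reward lie in $[0,1]$, let $\lambda$ be the regularization coefficient, and let $H=1/(1-\gamma)$. Define $\Delta_0=1/\lambda$ and $\Delta_{k+1}=\max_{0\le p\le1}\{\log(1-p+pe^{\Delta_k})-p\Delta_k\}$. For every $\lambda$ and every $\varepsilon$ with $\lambda\Delta_k<2\varepsilon<\lambda\Delta_{k-1}$, the minimax number of simulator calls needed to estimate an optimal value to accuracy $\varepsilon$, on state spaces of arbitrary size, is $H^k$ up to logarithmic factors. Thus the best error achievable with $H^\alpha$ calls tends to exactly $\lambda\Delta_{\lfloor\alpha\rfloor}/2$ for every noninteger $\alpha>0$. The upper bound is attained by a new two-sided policy iteration, which switches between a pessimistic and an optimistic greedy policy. The lower bound holds for all adaptive algorithms. In particular, no fully polynomial planner exists for any $\lambda$, and two is the highest order of convergence available per factor of the horizon.
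\end{abstract}

\section{Introduction}

Regularization by entropy, or by the Kullback--Leibler (KL) divergence from a reference policy, is part of many reinforcement learning methods, from soft actor-critic \cite{haarnoja} to the fine-tuning of language models \cite{ziegler}. The underlying problem is a regularized Markov decision process (MDP), and its basic algorithm is regularized policy iteration (RPI) \cite{geist}. Puterman and Brumelle \cite{puterman} interpret classical policy iteration as a Newton method. Li et al.\ \cite{li} prove that RPI is exactly the Newton--Raphson method for the smoothed Bellman equation. They deduce a dimension-free local quadratic rate, which improves on Cen et al.\ \cite{cen}. They also obtain a third-order method by reusing a matrix factorization.

A dimension-free guarantee matters most when the state space is too large for any factorization and only a simulator is available. A policy is then evaluated by rollouts of length about $H=1/(1-\gamma)$, and the improved policy runs such rollouts at each of its own steps \cite{bertsekas}. This suggests that every Newton step multiplies the cost by at least $H$. Is that price unavoidable? If it is, how much accuracy can one factor of $H$ buy, and can a higher-order scheme buy more?

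Existing work on planning does not decide these questions. Sparse sampling \cite{kearns} is independent of the number of states but exponential in the horizon. For entropy regularization and fixed $\gamma$, Grill et al.\ \cite{grill} need $\tilde O(\varepsilon^{-4})$ calls, and Dam \cite{dam} lowers the exponent of $1/\varepsilon$ with a second-order correction. Meunier et al.\ \cite{meunier} treat general action spaces under a condition that keeps $\gamma$ away from one. Recursive simulation also gives approximation schemes for optimal stopping \cite{chen} and stochastic packing \cite{cetin}. None of these results identifies how the cost of regularized planning grows with $H$.

This paper determines that growth up to logarithmic factors. The answer is governed by the scalar map
\begin{equation}\label{psi}
\psi(\Delta)=\max_{0\le p\le1}\big\{\log(1-p+pe^{\Delta})-p\Delta\big\},\qquad
\Delta_0=1/\lambda,\quad \Delta_{k+1}=\psi(\Delta_k).
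\end{equation}
The contributions are the following.
\begin{itemize}
\item We introduce two-sided RPI, which maintains a lower and an upper bound on the optimal value. Each iteration reduces their distance, in units of $\lambda$, from $\Delta$ to at most $\psi(\Delta)$. The guarantee is global and involves neither the dimension nor the horizon (Theorem~\ref{exact}).
\item We implement each iteration, up to an arbitrarily small loss, with a cost factor of $\tilde O(H)$. Hence $\tilde O(H^k)$ calls suffice whenever $2\varepsilon>\lambda\Delta_k$ (Theorem~\ref{upper}). The key is to allow a change of policy only at a bounded expected number of random times.
\item We prove that every algorithm needs $\tilde\Omega(H^{k+1})$ calls whenever $2\varepsilon<\lambda\Delta_k$, even with two actions (Theorem~\ref{lower}). The key is a hidden random walk that turns a value gap $\Delta$ into nearly $\psi(\Delta)$ while making it $\tilde\Omega(H)$ times harder to detect.
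\item The two thresholds coincide. The horizon exponent is therefore an integer, namely the number of iterations of \eqref{psi} needed to bring $\lambda\Delta_k$ below $2\varepsilon$ (Theorem~\ref{main}). This also limits what higher-order methods can achieve (Corollary~\ref{order}).
\end{itemize}

\section{Preliminaries}

\subsection{Regularized MDPs and Newton Steps}

Consider a finite MDP with transition kernel $P$, reward $r\ge0$, discount factor $\gamma=1-1/H$ and reference policy $\mu$. A policy $\pi$ pays $\lambda\KL(\pi(\cdot|s)\|\mu(\cdot|s))$ at state $s$. Uniform $\mu$ gives Shannon entropy regularization, up to an additive constant. We assume that the undiscounted sum of rewards along every trajectory is at most $1$. This includes tasks with one terminal reward.

In all proofs we divide rewards and values by $\lambda$. The regularization coefficient is then $1$, and the total reward is at most $D=1/\lambda$. Functions of $z=(s,a)$ are compared and combined pointwise, and $\|\cdot\|$ is the maximum norm. The regularized Bellman operator is
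\[
Bq=r+\gamma Pf(q),\qquad f(q)(s)=\log\sum_a\mu(a|s)e^{q(s,a)}.
\]
It is a monotone convex contraction, and its fixed point $q_*$ is the optimal action value \cite{geist}. The greedy policy of $q$ is $\pi_q(a|s)=\mu(a|s)e^{q(s,a)-f(q)(s)}$. The Jacobian of $B$ at $q$ is $J_q(z,z')=\gamma P(s'|z)\pi_q(a'|s')$. We write $J=J_0$ for the Jacobian that corresponds to $\mu$. The linearization of $B$ at $q$ is the evaluation operator of $\pi_q$:
\begin{equation}\label{lin}
T_qx=Bq+J_q(x-q)=r-\gamma P\,\KL(\pi_q\|\mu)+J_qx.
\end{equation}
Solving $x=T_qx$ is both one Newton step and one step of RPI \cite{li}.

\begin{definition}[bracket]
A function $L$ is a subsolution if $L\le BL$, and $U$ is a supersolution if $BU\le U$. Such a pair $(L,U)$ is a bracket, and its width is $\|U-L\|$.
\end{definition}

Iterating $B$ shows that every bracket satisfies $L\le q_*\le U$.

\subsection{Planning with a Simulator}

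An algorithm is given $\gamma$, $\lambda$ and a pair $z_0=(s_0,a_0)$. It may call the simulator at any state that it has already seen. A call at $s$ either draws an action from $\mu(\cdot|s)$, or takes a chosen action $a$ and returns $r(s,a)$ with an independent draw from $P(\cdot|s,a)$.

\begin{definition}[simulator complexity]
$\mathcal N(H,\lambda,\varepsilon)$ is the least $N$ for which some randomized algorithm makes at most $N$ calls and estimates the optimal action value at $z_0$ within $\varepsilon$ (in the original units) with probability at least $3/4$. The guarantee must hold for all MDPs as above, with any finite numbers of states and actions.
\end{definition}

We fix $\lambda$ and $\varepsilon$ and let $H$ be large. A \emph{constant} may depend on $D$, on an iteration index $k$ and on chosen tolerances, but never on $H$, the MDP or the pair $z$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide constants and constant powers of $\log H$.

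\subsection{The Width Recursion}

For $\Delta>0$ let $c=(e^\Delta-1)/\Delta$. The concave function $y\mapsto\log(1+cy)-y$ vanishes at $0$ and at $\Delta$. Substituting $y=p\Delta$ in \eqref{psi} therefore gives
\begin{equation}\label{closed}
\psi(\Delta)=\max_{y\ge0}\{\log(1+cy)-y\}=\log c-1+1/c.
\end{equation}
This is the logarithm of Specht's ratio, the best constant in the reverse arithmetic--geometric mean inequality \cite{specht}. The map $\psi$ is continuous and increasing, and $0<\psi(\Delta)<\Delta$. Hoeffding's lemma gives $\psi(\Delta)\le\Delta^2/8$. By \eqref{closed},
\begin{equation}\label{asym}
\psi(\Delta)\sim\Delta^2/8\quad(\Delta\to0),\qquad
\psi(\Delta)=\Delta-\log\Delta-1+o(1)\quad(\Delta\to\infty).
\end{equation}

\section{Two-Sided Regularized Policy Iteration}

A Newton step always yields a subsolution. In this section we combine the linearizations at both ends of a bracket so that they yield a supersolution as well. We will need smooth substitutes for the maximum and the minimum. For $\beta\ne0$ let
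\[
\sm_\beta(x_1,x_2)=\frac1\beta\log\frac{e^{\beta x_1}+e^{\beta x_2}}2,
\]
with $\sm_\infty=\max$ and $\sm_{-\infty}=\min$. These functions are monotone and commute with adding a constant. For $\beta>0$, $\sm_\beta$ is convex, $\sm_{-\beta}$ is concave, and $\sm_{-\beta}\le\sm_\beta$. They lie within $(\log2)/\beta$ of $\max$ and $\min$, respectively.

\begin{lemma}[inequalities for the Bellman operator]\label{tangent}
Let $c>0$ and $\beta\in[1,\infty]$.
\begin{enumerate}
\item $T_qx\le Bx$.
\item If $1+c(x-q)>0$, then $B\big(q+\log(1+c(x-q))\big)\le Bq+\log\big(1+c(T_qx-Bq)\big)$.
\item $\sm_\beta(Bx_1,Bx_2)\le B\sm_\beta(x_1,x_2)$, and the reverse inequality holds for $\sm_{-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) This is convexity of $B$.

2) For $u>0$ we have $f(q+\log u)(s)=f(q)(s)+\log\sum_a\pi_q(a|s)u(s,a)$. Apply Jensen's inequality with weights $\gamma P$ and with weight $1-\gamma$ on the value $1$. It gives $B(q+\log u)\le Bq+\log(1-\gamma+J_qu)$. Now take $u=1+c(x-q)$ and use $J_q1=\gamma$.

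3) The quantity $e^{\sm_\beta(x_1,x_2)}$ is a power mean of $e^{x_1}$ and $e^{x_2}$, which is convex for $\beta\ge1$. Hence $f(\sm_\beta(x_1,x_2))\ge\sm_\beta(f(x_1),f(x_2))$. Since $\sm_\beta$ is convex and vanishes at the origin, $\gamma P\sm_\beta(v_1,v_2)\ge\sm_\beta(\gamma Pv_1,\gamma Pv_2)$. Adding $r$ proves the claim. For $-\beta$, both functions are concave and both inequalities reverse.
\end{proof}

Fix a bracket $(L,U)$ and write $g_1=BL-L$, $g_2=U-BU$, $T_1=T_L$ and $T_2=T_U$. Let $\kappa$ be a function with values in $(0,1]$, and let $\Delta>0$ be a number such that
\begin{equation}\label{room}
U-L+\frac{1-\kappa}{\kappa}(g_1+g_2)\le\Delta.
\end{equation}
Consider an agent that follows either $\pi_L$ or $\pi_U$, and that may revise this choice at $z$ with probability $\kappa(z)$. Its Bellman operator acts on pairs $X=(X_1,X_2)$ by
\[
(\mathcal SX)_i=(1-\kappa)T_iX_i+\kappa\max(T_1X_1,T_2X_2).
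\]
With $c=(e^\Delta-1)/\Delta$, define
\[
b_1=L,\qquad b_2=U-\Delta,\qquad \phi(b,x)=b+\log(1+c(x-b))\quad(x\ge b).
\]
The function $\phi$ is jointly concave and increasing in $x$. By \eqref{closed},
\begin{equation}\label{envelope}
\phi(b,x)\le x+\psi(\Delta).
\end{equation}
The next proposition turns approximate solutions of the switching problem into exact sub- and supersolutions.

\begin{proposition}[certificates from switching]\label{cert}
Assume \eqref{room}, and let $\eta\ge0$ and $\beta\in[1,\infty]$.
\begin{enumerate}
\item If $X\le\mathcal SX-\eta\kappa$ and $(\log2)/\beta\le\eta$, then $\sm_\beta(X_1,X_2)$ is a subsolution.
\item If $X\ge\mathcal SX+\eta\kappa$, then $X_i\ge b_i$. Moreover, $\sm_{-\beta}(\phi(b_1,X_1),\phi(b_2,X_2))$ is a supersolution provided that
\[
\frac{\log2}{\beta}\le\log\Big(1+\frac{c\eta}{1+cC_1}\Big),\qquad C_1=\Delta+\|X_1-L\|+\|X_2-U\|.
\]
\end{enumerate}
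\end{proposition}

\begin{proof}
Write $Y_i=T_iX_i$ and $\bar Y=\max(Y_1,Y_2)$.

1) Convexity of $\sm_\beta$ and Lemma~\ref{tangent} give
\[
\sm_\beta(X)\le(1-\kappa)\sm_\beta(Y)+\kappa(\bar Y-\eta)\le\sm_\beta(Y)\le\sm_\beta(BX_1,BX_2)\le B\sm_\beta(X).
\]

2) Put $b_1'=BL$ and $b_2'=BU-\Delta$. We first check the domain of $\phi$. Since $X_1\ge T_1X_1$ and $L\le T_1L$, we have $X_1\ge L$, and hence $Y_1\ge b_1'\ge L$. For $d=U-X_2$, condition \eqref{room} gives
\[
d\le(1-\kappa)(g_2+J_Ud)+\kappa(U-L)\le(1-\kappa)J_Ud+\kappa\Delta.
\]
Evaluating this at a maximizer of $d$ shows that $d\le\Delta$. Thus $X_2\ge b_2$ and $Y_2=BU-J_Ud\ge b_2'$. By \eqref{lin} we also have $Y_i-b_i'\le C_1$.

Let $F_i=\phi(b_i,X_i)$ and $e_i=\phi(b_i',Y_i)$. Because $1+c\Delta=e^\Delta$, we can write $F_2=U+\log(1+ce^{-\Delta}(X_2-U))$. Part 2 of Lemma~\ref{tangent} therefore applies to both indices and gives $BF_i\le e_i$.

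Next define
\[
b_1''=b_1-\frac{1-\kappa}\kappa g_1,\qquad b_2''=b_2+\frac{1-\kappa}\kappa g_2.
\]
Then $b_i=(1-\kappa)b_i'+\kappa b_i''$. By \eqref{room}, $b_2'\le b_2''\le b_1''\le b_1'\le\bar Y$. A concave function on an interval is at least its smaller endpoint value, so
\[
\phi(b_i'',\bar Y+\eta)\ge\min_j\phi(b_j',Y_j+\eta)\ge\min_je_j+\frac{\log2}\beta\ge\sm_{-\beta}(e).
\]
Joint concavity of $\phi$ now gives $F_i\ge(1-\kappa)e_i+\kappa\sm_{-\beta}(e)$. By concavity of $\sm_{-\beta}$ and Lemma~\ref{tangent},
\[
\sm_{-\beta}(F)\ge\sm_{-\beta}(e)\ge\sm_{-\beta}(BF_1,BF_2)\ge B\sm_{-\beta}(F).\qedhere
\]
\end{proof}

The case $\kappa=1$ defines two-sided RPI.

\begin{theorem}[global convergence of two-sided RPI]\label{exact}
Let $(L,U)$ be a bracket of width at most $\Delta$. Define $L^+$ and $U^+$ by
\begin{equation}\label{twosided}
L^+=\max(T_LL^+,T_UL^+),\qquad U^+=\min\big(\phi(L,L^+),\,\phi(U-\Delta,L^+)\big).
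\end{equation}
Then $(L^+,U^+)$ is a bracket of width at most $\psi(\Delta)$.
\end{theorem}

\begin{proof}
The map $\max(T_L,T_U)$ is a contraction, so $L^+$ is well defined. Apply Proposition~\ref{cert} with $\kappa=1$, $\eta=0$, $\beta=\infty$ and $X_1=X_2=L^+$. The width bound is \eqref{envelope}.
\end{proof}

\textbf{Comparison with Prior Art.} In the original units, Theorem~\ref{exact} maps a width $w$ to at most $w^2/(8\lambda)$, and it reduces every width. The bound of \cite{li} for RPI has coefficient $3\gamma H/(2\lambda)$ and is informative only for errors of order $\lambda/H$. One iteration of \eqref{twosided} solves a switching problem rather than a single linear system, but the next section shows that it still costs only one factor of $H$ in simulation. Two-sided monotone Newton enclosures \cite{ortega}, exponential transforms of the value \cite{todorov} and switching among base policies \cite{chang} are established ideas. The update \eqref{twosided} and its rate are, to our knowledge, new.

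\section{Algorithm Design}

We now implement two-sided RPI with a simulator. Estimating advantages accurately at every step would cost extra powers of $H$. We therefore represent each function by a procedure whose output has exactly the right mean.

\subsection{Sampling Tools}

\begin{definition}[samplable and tame functions]
A function $q$ is \emph{$k$-samplable} if a procedure, given any seen pair $z$, makes $\tilde O(H^k)$ calls in expectation and returns a random variable that has mean $q(z)$ and is bounded by a constant. A \emph{$k$-clock} is a function $h$ that is $k$-samplable with nonnegative outputs and satisfies $\|(I-J)^{-1}h\|=O(1)$. A function $q$ is \emph{$k$-tame} if it is $k$-samplable and $|q-Jq|\le h$ for some $k$-clock $h$.
\end{definition}

The functions $r$ and $1/H$ are $0$-clocks. Sums and positive constant multiples of clocks are clocks. Every invocation of a procedure uses fresh randomness and has a cost bound that is uniform in $z$, so expected costs multiply under nesting.

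A $p$-coin is a Bernoulli variable with mean $p$. We use the following theorem of Huber \cite{huber}. For known $C>1$ and $\delta\in(0,1)$, and unknown $p$ with $Cp\le1-\delta$, an exact $Cp$-coin can be produced from at most $9.5C/\delta$ independent $p$-coins in expectation. Exact sampling of Gibbs distributions from coins goes back to Dughmi et al.\ \cite{dughmi}.

\begin{lemma}[exact transformations]\label{coins}
Suppose that $\|q\|=O(1)$ and that $q$ has an unbiased sampler of cost $\tilde O(H^k)$ with outputs bounded by $O(\log H)$. Then $q$ and $e^q$ are $k$-samplable. So is $\log q$, if $q$ is at least a positive constant. For any $t\in[0,1]$, an action can be drawn from $\pi_{tq}$ at cost $\tilde O(H^k)$.
\end{lemma}

\begin{proof}
Suppose first that $0<c_0\le q\le C_0$ and that the outputs lie in $[-b,b]$ with $b>2C_0$. One output yields a $(b-q)/(2b)$-coin. Multiply its mean by $2$, take the complement, and multiply by $b/(2C_0)$. By Huber's theorem, this gives a coin of mean $p=q/(2C_0)$ from $O(b^2)$ outputs. Adding a constant reduces a general $q$ to this case, so $q$ is $k$-samplable.

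Let $x$ be the mean of samples in $[-1,1]$. A series $\sum_ja_jx^j$ with $\sum_j(1+j)|a_j|=O(1)$ is sampled by drawing $j$ with probability proportional to $|a_j|$, multiplying $j$ samples, and rescaling. This handles $e^q$. For the logarithm, let $\delta=c_0/(4C_0)$. Huber's theorem gives a coin of mean $x=(1-p)/(1-\delta)\le1-\delta$, and $\log p=-\sum_{j\ge1}(1-\delta)^jx^j/j$.

Finally, draw $a\sim\mu(\cdot|s)$ and accept it with a coin of mean proportional to $e^{tq(s,a)}$. The acceptance probability is at least a positive constant.
\end{proof}

The KL cost of one step is a squared advantage, which can be of order $1/H$. The next estimator has small absolute mean in that case, so its noise does not accumulate along a rollout. Its random choice of scale follows Rhee and Glynn \cite{rhee}.

\begin{lemma}[estimating a square]\label{square}
Given independent samples that are bounded by a constant and have mean $x$, one can use $O(\log^2H)$ of them in expectation to produce a variable $S$ with
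\[
|S|=O(1),\qquad|\E S-x^2|\le H^{-4},\qquad\E|S|\le2x^2+H^{-4}.
\]
\end{lemma}

\begin{proof}
Rescale the samples to $[-1,1]$. Let $l=\lceil C\log H\rceil$ for a large constant $C$, and let $n_j=8l4^j$. For $j<l$, test $j$ fires if the average of $n_j$ fresh samples exceeds $2^{-j}$ in absolute value. Test $l$ always fires. Let $p_j$ be the probability that test $j$ is the first to fire.

Select $j\in\{1,\dots,l\}$ with probability $4^{-j}$ and run tests $1,\dots,j$. If test $j$ is the first to fire, form two fresh averages $A,A'$ of $n_j$ samples and return $4^jAA'$, clipped to $[-13,13]$. In all other cases return $0$. This uses $O(l^2)$ samples in expectation. Without clipping, the mean is $\sum_jp_jx^2=x^2$.

By Hoeffding's inequality, an average of $n_j$ samples errs by more than $2^{-j-1}$ with probability at most $2e^{-l}$. If test $j-1$ does not fire and makes no such error, then $|x|\le3\cdot2^{-j}$. This also holds for $j=1$. If $A$ and $A'$ make no such error either, then $4^j|AA'|\le13$. Clipping therefore changes the mean by at most $6le^{-l}$.

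Finally, $\E|S|\le\sum_jp_j(x^2+1/n_j)$. For $j<l$, either $|x|>2^{-j-1}$ and $1/n_j\le x^2$, or $p_j\le2e^{-l}$. Also $1/n_l\le4^{-l}$. Hence $\E|S|\le2x^2+O(e^{-l})$.
\end{proof}

Define the quadratic variation of $q$ by
\[
\V(q)(z)=\sum_{z'}J(z,z')\big(q(z')-q(z)\big)^2+(1-\gamma)q(z)^2.
\]

\begin{lemma}[properties of tame functions]\label{tame}
\hfill
\begin{enumerate}
\item Suppose that $q$ is $k$-samplable and $|q-Jq|\le h+\sqrt{h\V(q)}$ for a $k$-clock $h$. Then $q$ is $k$-tame, and some $k$-clock dominates $\V(q)$.
\item The $k$-tame functions include the constants. They are closed under linear combinations, under $\exp$, and under $\log$ of functions that are at least a positive constant.
\item If $q$ is $k$-tame, there is a $k$-clock $h$ such that, for every function $x$,
\begin{equation}\label{dominate}
h\ge\max\Big\{\frac1H,\ r,\ |Bq-q|,\ Bq-r-Jq,\ \gamma P\,\KL(\pi_q\|\mu)\Big\},\qquad
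|J_qx-Jx|\le\sqrt{h\V(x)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $\V(q)=2q(q-Jq)-(I-J)(q^2)$. The hypothesis gives $2|q||q-Jq|\le Ch+\V(q)/2$. Applying the nonnegative matrix $(I-J)^{-1}$ shows that $(I-J)^{-1}\V(q)\le2C(I-J)^{-1}h=O(1)$.

Draw $z'$ from $J(z,\cdot)$, and use the value $q(z')=0$ with the remaining probability. Apply Lemma~\ref{square} to samples of $q(z')-q(z)$ and return $|S|+H^{-4}$. The mean lies between $\V(q)$ and $2\V(q)+2H^{-4}$, so it is a $k$-clock that dominates $\V(q)$. Tameness follows from $|q-Jq|\le2h+\V(q)$.

2) Samplability is Lemma~\ref{coins}. For $F=\exp$ or $F=\log$, Taylor's formula gives $|F(q)-JF(q)|=O(|q-Jq|+\V(q)+1/H)$. Part 1 bounds this by a clock.

3) Differentiating $t\mapsto f(tq)(s)$ twice gives, at each state,
\begin{equation}\label{klvar}
f(q)-\E_\mu q=\int_0^1(1-t)\operatorname{Var}_{\pi_{tq}}(q)\,dt,\qquad
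\KL(\pi_q\|\mu)=\int_0^1t\operatorname{Var}_{\pi_{tq}}(q)\,dt.
\end{equation}
The density of $\pi_{tq}$ with respect to $\mu$ is bounded, and $\gamma P\operatorname{Var}_\mu(q)\le\V(q)$. Thus $Bq-r-Jq$ and $\gamma P\,\KL(\pi_q\|\mu)$ are nonnegative and $O(\V(q))$. In particular, $|Bq-q|\le r+|q-Jq|+O(\V(q))$. Lastly, $J_qx-Jx=\gamma P\operatorname{Cov}_\mu(e^{q-f(q)},x)$, which is $O(\sqrt{\V(q)\V(x)})$ by the Cauchy--Schwarz inequality. Part 1 supplies the clock.
\end{proof}

\subsection{One Iteration Costs One Factor of the Horizon}

We first evaluate a greedy policy up to the next opportunity to switch.

\begin{lemma}[stopped rollouts]\label{rollout}
Let $q$ be $k$-tame, let $h$ be a $k$-clock satisfying \eqref{dominate}, and let $\kappa=Rh/(1+Rh)$ for a constant $R\ge1$. Let $M$ be $(k+1)$-samplable, let $X$ solve $X=(1-\kappa)T_qX+\kappa M$, and let $Y=T_qX$. Then $Y$ is within $H^{-2}$ of a $(k+1)$-samplable function, and $X$ is within $H^{-2}$ of a $(k+1)$-tame function.
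\end{lemma}

\begin{proof}
We have $|T_q0|\le h$ and $(1-\kappa)h=\kappa/R$. Evaluating the equation at a maximizer of $|X|$ gives $\|X\|\le\|M\|+1$. Hence $\|Y\|=O(1)$.

The clock supplies an $(h/C)$-coin for some constant $C$. To obtain a $\kappa$-coin, repeat the following until it returns. With probability $1/(1+RC)$, return $0$. Otherwise flip the $(h/C)$-coin and return $1$ if it succeeds.

To estimate $T_q0(z)$, draw $s'\sim P(\cdot|z)$, a uniform $t\in[0,1]$, and independent actions $a,a'\sim\pi_{tq}(\cdot|s')$. Apply Lemma~\ref{square} to samples of $q(s',a)-q(s',a')$, and return $r(z)-\gamma tS/2$. By \eqref{lin} and \eqref{klvar}, this estimate is bounded, has bias at most $H^{-4}$, and has absolute mean $O(h(z))=O(\kappa(z))$.

A rollout repeats three operations. It adds an estimate of $T_q0$ at the current pair. It then stops with probability $1-\gamma$, and otherwise moves to a new pair using $P$ and $\pi_q$. There it flips the $\kappa$-coin, and on success it adds one sample of $M$ and stops. Since $Y=T_q0+J_q((1-\kappa)Y+\kappa M)$, the mean of the total is within $H^{-3}$ of $Y$. There are at most $H$ steps in expectation and at most one sample of $M$, so the cost is $\tilde O(H^{k+1})$.

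The expected sum of $\kappa$ over all flips is at most $1$. Hence the sum of the absolute values of the added terms has mean $O(1)$ from every starting pair. The terms are bounded. Applying Markov's inequality afresh whenever this sum has grown by a large constant shows that it has an exponential tail. Clipping the total at $O(\log H)$ therefore changes its mean by at most $H^{-3}$. By Lemma~\ref{coins}, the mean $\tilde Y$ of the clipped total is $(k+1)$-samplable.

The function $\tilde X=(1-\kappa)\tilde Y+\kappa M$ is also $(k+1)$-samplable. It satisfies $|\tilde X-T_q\tilde X|=O(\kappa+H^{-2})=O(h)$. By \eqref{dominate}, $|\tilde X-J\tilde X|\le O(h)+\sqrt{h\V(\tilde X)}$. Part 1 of Lemma~\ref{tame} shows that $\tilde X$ is $(k+1)$-tame.
\end{proof}

The key to the next proposition is that the expected number of switching opportunities is bounded, however the agent switches. The switching problem can then be solved by sparse sampling \cite{kearns} of constant depth.

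\begin{proposition}[simulated two-sided RPI]\label{step}
Let $w,\tau>0$ be constants. From a $k$-tame bracket of width at most $w$, one can construct a $(k+1)$-tame bracket of width at most $\psi(w)+\tau$.
\end{proposition}

\begin{proof}
Choose a $k$-clock $h\ge g_1+g_2$ that satisfies \eqref{dominate} for both $L$ and $U$. Choose $R\ge1$ so that $\Delta=w+1/R$ satisfies $\psi(\Delta)\le\psi(w)+\tau/2$. With $\kappa=Rh/(1+Rh)$, condition \eqref{room} holds. For a function $M$, let $X_i[M]$ solve $X=(1-\kappa)T_iX+\kappa M$, and let $\Phi M=\max_iT_iX_i[M]$. The maps $X_i[\cdot]$ and $\Phi$ are nonexpansive, and
\begin{equation}\label{resid}
X[M]-\mathcal SX[M]=\kappa(M-\Phi M).
\end{equation}

\emph{Step 1: $\Phi$ contracts at a constant rate.} Let $u=(I-J)^{-1}h$, so that $Ju=u-h$. For $q\in\{L,U\}$, Jensen's inequality with weights $J$ and $1-\gamma$ gives
\[
1-\gamma+J_qe^{-2u}\ge\exp\big(-(Bq-r-Jq)-2Ju\big)\ge e^{-2u+h}\ge e^{-2u}(1+h).
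\]
Thus $\omega=Re^{2\|u\|}(1-e^{-2u})$ satisfies $0\le J_q\omega\le\omega-Rh\le\omega-\kappa$ for both choices of $q$. Put $W=1+\omega-\kappa$, so that $1\le W\le C$ for a constant $C$. We have $(1-\kappa)J_q\omega+\kappa W\le\omega$. Consequently, $|M-M'|\le tW$ implies $|X_i[M]-X_i[M']|\le t\omega$, and then
\[
|\Phi M-\Phi M'|\le t(W-1)\le(1-1/C)\,tW.
\]
Hence $\Phi$ is a contraction in the $W$-weighted maximum norm. Also $\|\Phi0\|=O(1)$ by Lemma~\ref{rollout}. For $\eta\in(0,1)$, the fixed points $M_\infty^\pm$ of $\Phi\pm2\eta$ are therefore bounded by a constant. They differ by at most $C'\eta$, where $C'$ does not depend on $\eta$. Fix $\eta$ with $(C'+1)\eta\le\tau/2$.

\emph{Step 2: sampling the fixed points.} For each sign, start with $M_0=0$. Given a $(k+1)$-samplable $M_j$, use Lemma~\ref{rollout} to estimate each of $T_1X_1[M_j]$ and $T_2X_2[M_j]$ by an average of constantly many samples. Return the larger average plus $\pm2\eta$, and define $M_{j+1}$ to be the mean of this output. Then $M_{j+1}$ is $(k+1)$-samplable. With enough samples, its distance from $\Phi M_j\pm2\eta$ is below any prescribed positive constant.

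By Step 1, a constant number of rounds gives $(k+1)$-samplable functions $M^\pm$ within $\eta/4$ of $M_\infty^\pm$. They satisfy $\pm(M^\pm-\Phi M^\pm)\ge3\eta/2$.

\emph{Step 3: the new bracket.} Let $X_i^\pm$ be the $(k+1)$-tame approximation of $X_i[M^\pm]$ from Lemma~\ref{rollout}. Since $\kappa\ge1/(2H)$, identity \eqref{resid} gives, for large $H$,
\[
X^-\le\mathcal SX^--\eta\kappa,\qquad X^+\ge\mathcal SX^++\eta\kappa,\qquad\|X_i^+-X_i^-\|\le\tau/2.
\]
For a large constant $\beta$, Proposition~\ref{cert} shows that
\[
L^+=\sm_\beta(X_1^-,X_2^-),\qquad U^+=\sm_{-\beta}\big(\phi(b_1,X_1^+),\phi(b_2,X_2^+)\big)
\]
form a bracket. Both functions are $(k+1)$-tame by part 2 of Lemma~\ref{tame}. Finally, \eqref{envelope} gives $U^+\le\sm_\beta(X^+)+\psi(\Delta)\le L^++\psi(w)+\tau$.
\end{proof}

\begin{theorem}[upper bound]\label{upper}
If $2\varepsilon>\lambda\Delta_k$, then $\mathcal N(H,\lambda,\varepsilon)=\tilde O(H^k)$.
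\end{theorem}

\begin{proof}
Augment the state with the reward $y$ collected since $s_0$. This does not change the optimal values. The reachable state space remains finite, because no cycle carries positive reward. Let $L=0$ and $U=D-y$. Then $BL=r\ge0$ and $BU=r+\gamma(D-y-r)\le U$. Also $|U-JU|\le r+D/H$. Thus $(L,U)$ is a $0$-tame bracket of width at most $\Delta_0$.

Apply Proposition~\ref{step} $k$ times. By continuity of $\psi$, small tolerances give a $k$-tame bracket of width at most a constant $w<2\varepsilon/\lambda$. Its midpoint is within $w/2$ of $q_*$. An average of constantly many samples of the midpoint at $z_0$ is within $\varepsilon/\lambda$ of $q_*(z_0)$ with probability at least $7/8$. Abort if the number of calls exceeds eight times the bound on its expectation.
\end{proof}

\begin{remark}[the resulting policy]
Since $L\le T_LL$, the action value of $\pi_L$ is at least $L$. The construction therefore also gives a policy whose action values are within $\lambda\Delta_k+\tau$ of optimal, for any constant $\tau>0$. Each action costs $\tilde O(H^k)$ calls in expectation.
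\end{remark}

\section{Lower Bound Analysis}

In this section we construct pairs of problems whose values differ by nearly $\Delta_k$ and which take $\tilde\Omega(H^{k+1})$ calls to distinguish. There are two actions, $+1$ and $-1$, and $\mu$ is uniform.

\subsection{Hard Pairs}

A \emph{block} is a controlled Markov process of fixed finite length whose states are hidden. It has a deterministic entry state, at which both actions have the same effect. Its only reward lies in $\{0,D\}$ and is paid at the last step. An algorithm probes a block through handles to states, starting with the entry state. A query names a handle and an action. It returns the reward and a new handle to an independently drawn successor. The \emph{transcript} consists of the algorithm's random seed, its queries and the rewards.

Let $G_0,G_1$ be blocks of equal length. For a transcript, let $l_\iota$ be the likelihood of its rewards under $G_\iota$, and put $m=(l_1-l_0)/(l_1+l_0)$. Write $\bar\E$ for expectation when the type $\iota$ is uniform. Under this law, $m$ evolves as a martingale. The total variation distance between the two laws of the transcript is $\bar\E|m|$.

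\begin{definition}[hard pair]
The pair $(G_0,G_1)$ is \emph{$Q$-hard} if every algorithm with a bounded, possibly random, number $N$ of queries satisfies $\bar\E m^2\le\bar\E N/Q$.
\end{definition}

This definition also constrains algorithms that spend little and learn little. Such a constraint is what allows query lower bounds to be composed, as in the work of Ben-David and Blais \cite{bendavid}.

\begin{lemma}[amplification]\label{amplify}
If no algorithm with at most $N_0$ queries achieves total variation distance above $1/4$, then the pair is $(N_0/20)$-hard.
\end{lemma}

\begin{proof}
Take an algorithm with $\bar\E m^2=\delta>0$. The Hellinger affinity of its two transcript laws is $\bar\E\sqrt{1-m^2}\le1-\delta/2$. Run it $\lceil4/\delta\rceil\le5/\delta$ times independently from the entry state. The affinity falls to at most $e^{-2}$, so the distance is at least $1-e^{-2}$. Stopping after $N_0$ queries lowers the distance by at most $10\bar\E N/(\delta N_0)$, by Markov's inequality. This loss must be at least $3/4-e^{-2}>1/2$, which proves the claim.
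\end{proof}

\subsection{A Hidden Walk Multiplies the Hardness}

Fix $\bar\theta\in(0,1)$ and a smooth function $p:\mathbb R\to(0,1)$ whose derivative has compact support. For $\theta\in[0,\bar\theta]$, the block $W_\theta$ is defined as follows. Its entry state leads to a walk of $n$ steps that starts at position $0$. Each walk state carries its position $x$ and an independent variable $\zeta\sim\mathrm N(0,\theta/n)$. Action $a$ leads to position
\[
x+a(\zeta+\xi),\qquad \xi\sim\mathrm N(0,\sigma^2),\quad\sigma^2=(1-\theta)/n,
\]
where $\xi$ is drawn afresh for each transition. If the last step ends at position $x$, it enters $G_1$ with probability $p(x)$, and $G_0$ otherwise.

The parameter $\theta$ is the fraction of the variance that an informed agent can control. It has no effect on the rewards seen along a single trajectory.

\begin{proposition}[hardness of the hidden walk]\label{walk}
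If $(G_0,G_1)$ is $Q$-hard and $1\le Q\le n^{O(1)}$, then $(W_0,W_{\bar\theta})$ is $\big(Qn/\log^{O(1)}n\big)$-hard for large $n$.
\end{proposition}

We bound the Fisher information about $\theta$. The difficulty is that an adaptive algorithm can use earlier observations to steer the walk. We handle this by integrating by parts along the heavily explored edges, which are maintained in the manner of heavy--light decompositions \cite{sleator}. We also use the inequality of Bercu and Touati \cite{bercu}: a square-integrable martingale $M$ starting at zero satisfies
\begin{equation}\label{bt}
\Pr\big(|M_t|\ge x,\ [M]_t+\langle M\rangle_t\le y\big)\le2e^{-x^2/(2y)},
\end{equation}
where $[M]$ and $\langle M\rangle$ are its total and predictable quadratic variations.

\begin{proof}
In this proof, $\lesssim$ hides constants and powers of $\log n$, uniformly in $\theta$. It suffices to bound the total variation distance for a deterministic algorithm with at most $N\le nQ$ queries, and then to apply Lemma~\ref{amplify}.

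The walk states that the algorithm creates are the vertices of a forest. A query at a vertex $v$ creates an edge $e$ of $v$, with action $a_e$ and noise $\xi_e$. Edges of the last step end in leaves. For a leaf $i$, let $x_i$ be its position, and let $m_i$ be the statistic $m$ of the queries made in the block entered at $i$. Given the walk variables, the probability of a transcript is
\begin{equation}\label{like}
\prod_i\ell_i(x_i),\qquad\ell_i(x)=1+(2p(x)-1)m_i,
\end{equation}
times a factor that depends only on the transcript. Each $\ell_i$ lies between two positive constants.

\emph{Step 1: weights.} A query that creates an edge deposits weight $1/Q$ at its lower end. A query in the block at leaf $i$ that changes $m_i$ by $d$ deposits $d^2+\bar\E[d^2\mid\text{past}]\le8$ at $i$. Here the expectation uses a uniform prior for the type of that leaf. Let $w_e$ be the weight at or below the lower end of $e$. For a vertex $v$ let $w_v=\sum_{e\text{ of }v}w_e$, and for an edge $e$ of $v$ let $w_{\bar e}=w_v-w_e$. All weights are functions of the transcript.

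Consider the modified experiment in which the type of the $i$th created leaf is uniform. The true law has a density between two positive constants with respect to it. In the modified experiment, everything outside that leaf acts as the random seed of an algorithm for $(G_0,G_1)$. If $N_i$ queries are made in its block, their expected deposit is $2\bar\E m_i^2\le2\bar\E N_i/Q$. Changing measure on both sides and summing over $i$ shows that the expected total weight is $O(N/Q)$.

Fix $A\in[8,n]$, and stop the algorithm once the total weight exceeds $A$. This happens with probability $O(N/(QA))$. Until Step 6 we study the stopped algorithm. All its nonzero weights $w_e$, $w_{\bar e}$ and $w_v$ lie in $[1/Q,2A]$.

\emph{Step 2: the score.} Let $z_i=(\log\ell_i)'(x_i)$. Define
\[
Z_e=a_e\sum_{i\text{ below }e}z_i,\qquad
Z_e'=\sum_{i\text{ below }e}(\log\ell_i)''(x_i),\qquad
\Gamma_e=\xi_e/\sigma^2-Z_e.
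\]
Let $Z_{\bar e}$ be the sum of $Z_{e'}$ over the other edges $e'$ of the same vertex. An argument $t$ denotes the value after $t$ queries.

A fixed transcript determines the forest, on which the prior law of $(x_i)$ is centered Gaussian. If the paths to two leaves separate through the edges $e,e'$ of a vertex, the derivative of their covariance in $\theta$ is $a_ea_{e'}/n$. All other entries of the covariance matrix are constant. Differentiating the Gaussian integral of \eqref{like} gives, for every transcript event $\mathcal E$,
\begin{equation}\label{score}
\frac d{d\theta}\Pr\nolimits_\theta(\mathcal E)=\E_\theta[\mathbf 1_{\mathcal E}S],\qquad
S=\frac1n\sum_v\ \sum_{\{e,e'\}\text{ of }v}Z_eZ_{e'},
\end{equation}
where the inner sum is over unordered pairs of distinct edges. Moreover, $-\Gamma_e(t)$ is the logarithmic derivative in $\xi_e$ of the joint density of the walk variables and the transcript up to time $t$. Integration by parts gives
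\begin{equation}\label{ibp}
\E_\theta[\Gamma_e(t)F]=\E_\theta[\partial F/\partial\xi_e].
\end{equation}
This holds conditionally on each transcript up to time $t$ in which $e$ exists, for smooth functions $F$ of the walk variables that have polynomial growth together with their derivatives.

Include the existing walk variables in the filtration. By \eqref{like}, $m_i/\ell_i(x_i)$ is then a martingale, and both of its quadratic variations are at most a constant times the weight at $i$. The same is true of its bounded multiples $z_i$ and $\ell_i''(x_i)/\ell_i(x_i)$. Name an edge by the creation rank of its vertex and its own rank at that vertex. Whether the next query lies below that edge, or below one of its siblings, is then predictable.

We may therefore apply \eqref{bt} to $Z_e$, to $Z_{\bar e}$ and to $\sum_{i\text{ below }e}\ell_i''/\ell_i$. Take a union bound over names, times and dyadic ranges of the weight. Use also $(\log\ell_i)''=\ell_i''/\ell_i-z_i^2$ and the Gaussian tails of $\xi_e$. The result is a random variable $\Theta\ge1$ with $\E\Theta^4\lesssim1$ such that, for all edges and times,
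\begin{equation}\label{conc}
|Z_e|\le\Theta\sqrt{w_e},\quad
|Z_{\bar e}|\le\Theta\sqrt{w_{\bar e}},\quad
|Z_e'|\le\Theta(\sqrt{w_e}+w_e),\quad
|\xi_e|/\sigma^2\le\Theta\sqrt n.
\end{equation}
In particular, $|\Gamma_e|\le3\Theta\sqrt n$.

\emph{Step 3: heavy edges.} A new edge is light. After each query, a heavy edge $e$ of $v$ becomes light if $w_e\le w_v/2$. Then a light edge becomes heavy if $w_e>3w_v/4$. Call each change a \emph{flip}, and call the current value of $w_v$ its \emph{size}. Each vertex has at most one heavy edge. A path from a root contains $O(\log n)$ light edges, because the weight falls by a factor of at most $3/4$ across each.

We claim that, for every vertex $u$ and at every time,
\begin{equation}\label{amort}
\text{the total size of the flips so far at or below $u$ is }\lesssim w_u.
\end{equation}
When $e$ becomes heavy we have $w_e>3w_{\bar e}$, whereas $w_e\le w_{\bar e}$ at the start of its light period. So at least $2w_e/3\ge w_v/2$ was deposited below $e$ during that period. When $e$ becomes light we have $w_{\bar e}\ge w_e$, whereas $w_{\bar e}<w_e/3$ at the start of its heavy period. So at least $2w_{\bar e}/3\ge w_v/3$ was deposited below its light siblings during that period. Charge each flip to these deposits. A deposit is charged at most twice for each edge above it that was light when it was made. This proves \eqref{amort}.

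The flips at one vertex alternate in direction, and $w_v$ grows by a factor greater than $3/2$ during each heavy period. Hence a vertex has at most four flips with size in any interval $(K/2,K]$.

\emph{Step 4: a second representation of the score.} Let
\[
\hat S=S+\frac1n\sum_{e\text{ heavy}}Z_{\bar e}\Gamma_e.
\]
Since $Z_{\bar e}$ does not depend on $\xi_e$, identity \eqref{ibp} shows that \eqref{score} also holds with $\hat S$ in place of $S$. We will prove that
\begin{equation}\label{fisher}
\E\hat S^2\lesssim A/n.
\end{equation}
A vertex with a heavy edge $e$ contributes
\[
\frac1n\Big(\sum_{\{e',e''\}\text{ light}}Z_{e'}Z_{e''}+Z_{\bar e}\,\xi_e/\sigma^2\Big)
\]
to $\hat S$, and this does not involve $Z_e$. Before any flips are processed, a query at leaf $i$ therefore changes $\hat S$ by a predictable multiple of the increment of $z_i$. Only the light edges above $i$ contribute to the multiplier, so by \eqref{conc} it is $\lesssim\Theta/\sqrt n$. These changes form a martingale. The squared increments of the $z_i$ sum to $O(A)$, so its second moment is $\lesssim A/n$.

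Creating a light edge does not change $\hat S$. The only other changes come from flips. A flip of $e$ at time $t$ adds
\[
I=\pm\frac1nZ_{\bar e}(t)\Gamma_e(t).
\]

\emph{Step 5: the flips.} There are $O(\log n)$ dyadic ranges of sizes. It suffices to bound the second moment of the sum of $I$ over the flips with size in one range $(K/2,K]$. By \eqref{amort}, there are $\lesssim A/K$ such flips. By \eqref{conc}, each has $|I|\le3\Theta^2\sqrt{K/n}$.

Expand the square of the sum. Consider a flip $I$ of the edge $e$ of $v$ at time $t$, and an earlier or identical flip $I'$ of the edge $e'$ of $v'$ at time $t'$. The existence and location of both are determined by the transcript up to time $t$, on which we condition when using \eqref{ibp}. There are three cases.

(a) Suppose that $v'$ equals $v$ or lies below it. Since $w_v(t)\le K$, \eqref{amort} allows only $\lesssim1$ such flips $I'$ for each $I$. Their total contribution for a given $I$ is $\lesssim\Theta^4K/n$.

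(b) Suppose that neither vertex is an ancestor of the other. Then $I'$ does not depend on $\xi_e$, and the term has mean zero by \eqref{ibp}.

(c) Suppose that $v'$ is a proper ancestor of $v$. Let $o_{v'}$ be the weight, at time $t$, of the edges of $v'$ that do not lead to $v$. If $v$ lies below $e'$, then \eqref{ibp} replaces $II'$ by
\[
\pm n^{-2}Z_{\bar e}(t)\,Z_e'(t')\,Z_{\bar e'}(t').
\]
If $v$ lies below a sibling of $e'$, it replaces $II'$ by $\pm n^{-2}Z_{\bar e}(t)Z_e'(t')\Gamma_{e'}(t')$. In this case write $\Gamma_{e'}(t')=\Gamma_{e'}(t)+Z_{e'}(t)-Z_{e'}(t')$. The part containing $\Gamma_{e'}(t)$ has mean zero by \eqref{ibp}, because $Z_{\bar e}(t)Z_e'(t')$ does not depend on $\xi_{e'}$. In both situations, \eqref{conc} bounds what remains by
\[
2\Theta^3n^{-2}K\big(1+\sqrt K\big)\sqrt{o_{v'}}.
\]
For a given $I$, we have $\sum_{v'}o_{v'}\le2A$. There are $\lesssim\min(n,A/K)$ ancestors $v'$ with a flip in the present range, and each has at most four. By the Cauchy--Schwarz inequality, the total for this $I$ is
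\[
\lesssim\Theta^3\frac K{n^2}\big(1+\sqrt K\big)\sqrt{A\min(n,A/K)}
\le\Theta^3\frac K{n^2}\big(\sqrt{An}+A\big)\le2\Theta^3\frac Kn.
\]
Summing over the $\lesssim A/K$ flips $I$ and taking expectations proves \eqref{fisher}.

\emph{Step 6: conclusion.} Integrate \eqref{score} over $\theta$, use \eqref{fisher}, and add the stopping probabilities from Step 1. The original algorithm achieves total variation distance at most
\[
\sqrt{A/n}\,\log^{O(1)}n+O\big(N/(QA)\big).
\]
This is at most $1/4$ if $A=n/\log^Cn$ for a large constant $C$ and $N$ is a small constant times $QA$. Lemma~\ref{amplify} completes the proof.
\end{proof}

\subsection{The Value Gap}

The value of a block is its optimal regularized value at the entry state, for an agent that sees the hidden states. From now on $n=\lfloor H/\log H\rfloor$.

\begin{lemma}[gap created by the walk]\label{gap}
Suppose that the value of $G_1$ minus that of $G_0$ tends to $\Delta>0$ as $H\to\infty$. For every $\tau>0$ there are $p$ and $\bar\theta$ such that the value of $W_{\bar\theta}$ minus that of $W_0$ tends to a limit of at least $\psi(\Delta)-\tau$.
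\end{lemma}

\begin{proof}
Let $v_0,v_1$ be the two values, let $F(x)=v_0+(v_1-v_0)p(x)$, and let $g\sim\mathrm N(0,1)$. Ignoring the discount during the first $n+1$ steps changes values by at most $(n+1)D/H=o(1)$. For $\theta=0$ the actions are irrelevant, and the value is $\E F(g)+o(1)$.

For $\theta>0$, consider the value at position $x$ averaged over $\zeta$. One backward step maps a function $\varphi$ with bounded derivatives to
\[
\E_\zeta\log\Big(\frac12\sum_{a=\pm1}\exp\E_\xi\varphi\big(x+a(\zeta+\xi)\big)\Big)
=\varphi+\frac{\varphi''+\theta(\varphi')^2}{2n}+O(n^{-3/2}).
\]
The function $u(t,x)=\theta^{-1}\log\E e^{\theta F(x+\sqrt{1-t}\,g)}$ has bounded derivatives of every order. It solves $u_t+(u_{xx}+\theta u_x^2)/2=0$ with $u(1,\cdot)=F$. The backward step is nonexpansive, so $n$ steps from $F$ give $u(0,\cdot)+O(n^{-1/2})$. The gap therefore tends to
\[
\bar\theta^{-1}\log\E e^{\bar\theta\Delta p(g)}-\Delta\,\E p(g).
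\]
Let $p_*$ be the maximizer in \eqref{psi}. Let $\bar\theta$ approach $1$, and let $p$ approach the indicator of a half-line of Gaussian measure $p_*$. The expression then approaches $\psi(\Delta)$.
\end{proof}

\begin{theorem}[lower bound]\label{lower}
If $2\varepsilon<\lambda\Delta_k$, then $\mathcal N(H,\lambda,\varepsilon)=\tilde\Omega(H^{k+1})$. This holds even with two actions, a uniform reference policy and one terminal reward in $\{0,1\}$.
\end{theorem}

\begin{proof}
Start with two paths of $n$ steps whose final rewards are $0$ and $D$. Fewer than $n$ queries reveal nothing, so $\bar\E m^2\le\Pr(N\ge n)\le\bar\E N/n$. This pair is $n$-hard, and its gap tends to $\Delta_0$. Apply Proposition~\ref{walk} and Lemma~\ref{gap} $k$ times with small tolerances. By continuity of $\psi$, we obtain a $Q$-hard pair with $Q=\tilde\Omega(H^{k+1})$ whose gap exceeds $2\varepsilon/\lambda$ for large $H$.

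It remains to pass to finite, fully observed MDPs. Fix $H$ and unfold each block into a random tree. Give every state--action pair $b$ independently drawn successors, and let the transition be uniform among them. Name the states by their paths in the tree, and end with an absorbing state of zero reward. The names are independent of the hidden variables.

By the law of large numbers and induction on the depth, the optimal value at the root converges in probability to the value of the block as $b\to\infty$. An algorithm with $N$ calls draws some successor twice with probability at most $N^2/b$. Until that happens, its view can be reproduced by probing the block.

An $\varepsilon$-accurate estimate therefore identifies the type with probability at least $3/4-o(1)$ as $b\to\infty$. This gives $\bar\E m^2\ge(\bar\E|m|)^2\ge1/4-o(1)$, and hence $N\ge Q/4$.
\end{proof}

\section{The Exact Complexity}

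Theorems~\ref{upper} and~\ref{lower} have the same thresholds, which gives the main result.

\begin{theorem}[exact horizon exponent]\label{main}
Fix $\lambda>0$. If $k\ge1$ and $\lambda\Delta_k<2\varepsilon<\lambda\Delta_{k-1}$, then
\[
\mathcal N(H,\lambda,\varepsilon)=\tilde\Theta(H^k).
\]
For every noninteger $\alpha>0$, the minimax error with $H^\alpha$ calls satisfies
\[
\lim_{H\to\infty}\ \inf\{\varepsilon:\mathcal N(H,\lambda,\varepsilon)\le H^\alpha\}=\frac\lambda2\,\Delta_{\lfloor\alpha\rfloor}.
\]
\end{theorem}

\begin{proof}
For the first claim, apply Theorem~\ref{upper} with index $k$ and Theorem~\ref{lower} with index $k-1$. For the second, apply both with index $\lfloor\alpha\rfloor$.
\end{proof}

Table~\ref{thresholds} evaluates the thresholds by \eqref{closed}. For example, at $\lambda=0.1$, accuracy $0.1$ costs $\tilde\Theta(H^3)$ calls and accuracy $0.01$ costs $\tilde\Theta(H^5)$. By \eqref{asym}, the exponent is $\log_2\log(1/\varepsilon)+O(1)$ for fixed $\lambda$ and small $\varepsilon$. For fixed $\varepsilon<1/2$ and small $\lambda$, it is asymptotic to $(1-2\varepsilon)/(\lambda\log(1/\lambda))$.

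\begin{table}[ht]
\centering
\caption{Limiting minimax error $\lambda\Delta_k/2$ with $H^\alpha$ calls, $k<\alpha<k+1$}
\label{thresholds}
\begin{tabular}{c|cccccc}
\hline
$k$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$\\
\hline
$\lambda=1$ & $0.5$ & $0.062$ & $9.5\times10^{-4}$ & $2.3\times10^{-7}$ & $1.3\times10^{-14}$ & $4\times10^{-29}$\\
$\lambda=0.1$ & $0.5$ & $0.33$ & $0.19$ & $0.077$ & $0.014$ & $5.0\times10^{-4}$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}[limits of acceleration]\label{order}
Fix any $\lambda>0$.
\begin{enumerate}
\item No planner has cost bounded by a polynomial in $H$ and $1/\varepsilon$.
\item Suppose that, for every $j$, the $j$th iterate of a scheme uses at most $H^{aj+b+o(1)}$ calls and has error at most $C\exp(-c\rho^{\,j})$ with probability at least $3/4$. If the positive constants $a,b,c,C,\rho$ are independent of $H$, $j$ and the MDP, then $\rho\le2^a$.
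\end{enumerate}
\end{corollary}

\begin{proof}
Every $\Delta_k$ is positive, so the exponent in Theorem~\ref{main} is unbounded as $\varepsilon\to0$. This proves part 1. For part 2, Theorem~\ref{lower} with $k=\lfloor aj+b\rfloor$ shows that the error bound is at least $\lambda\Delta_k/2$. By \eqref{asym}, this is at least $\exp(-C'2^k)$, with $C'$ independent of $k$. Let $j\to\infty$.
\end{proof}

\textbf{Comparison with Prior Art.} The planning bounds of \cite{grill,dam,meunier} are upper bounds that concern the rate in $\varepsilon$ at a fixed discount factor. Theorem~\ref{main} concerns the horizon and is two-sided. It determines both the exponent and the accuracies at which the exponent changes. The exponential lower bound of \cite{kearns} is for unregularized problems. With bounded total reward, every fixed $\lambda>0$ makes the dependence on the horizon polynomial at each fixed accuracy, but no $\lambda$ makes the degree bounded.

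\textbf{Comparison with the Tabular Case.} The third-order method of \cite{li} benefits from the fact that a second solve with a factorized Jacobian is cheap. Corollary~\ref{order} shows that this saving has no counterpart in simulation. A method that is cubic uniformly in the horizon must pay at least $H^{\log_23}$ per iteration. This order barrier resembles the one conjectured by Kung and Traub \cite{kung} for scalar root finding, with powers of $H$ in the role of function evaluations.

\begin{remark}[scope]
The constants and the powers of $\log H$ depend on $\lambda$ and $\varepsilon$, and they are large. We do not claim that the simulated algorithm is practical as stated. At the isolated accuracies $2\varepsilon=\lambda\Delta_k$, our bounds place the exponent between $k$ and $k+1$ but do not decide it. The proofs are specific to entropy and KL regularization.
\end{remark}

\section{Conclusion}

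We determined, up to logarithmic factors, how the cost of KL-regularized planning with a simulator depends on the horizon. Each factor of $H$ allows the uncertainty about the optimal value to be reduced from $\Delta$ to $\psi(\Delta)$, in units of $\lambda$, and no algorithm can do better. Two-sided RPI attains this rate by combining the Newton linearizations at a subsolution and a supersolution. The Newton interpretation of RPI thus describes the difficulty of the planning problem itself. The corresponding map for other regularizers, and the exact complexity when $\lambda$ or $\varepsilon$ shrinks with $H$, remain open.

\begin{thebibliography}{99}
\bibitem{haarnoja} T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine, ``Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor,'' in \emph{Proc. ICML}, 2018.
\bibitem{ziegler} D. M. Ziegler et al., ``Fine-tuning language models from human preferences,'' arXiv:1909.08593, 2019.
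\bibitem{geist} M. Geist, B. Scherrer, and O. Pietquin, ``A theory of regularized Markov decision processes,'' in \emph{Proc. ICML}, 2019.
\bibitem{puterman} M. L. Puterman and S. L. Brumelle, ``On the convergence of policy iteration in stationary dynamic programming,'' \emph{Math. Oper. Res.}, vol. 4, 1979.
\bibitem{li} Z. Li, C. Hu, Y. Wang, G. Zhan, J. Li, Y. Lyu, and S. E. Li, ``Bridging the gap between Newton--Raphson method and regularized policy iteration,'' arXiv:2310.07211, 2023.
\bibitem{cen} S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, ``Fast global convergence of natural policy gradient methods with entropy regularization,'' \emph{Oper. Res.}, vol. 70, 2022.
\bibitem{bertsekas} D. Bertsekas, \emph{Lessons from AlphaZero for Optimal, Model Predictive, and Adaptive Control}. Athena Scientific, 2022.
\bibitem{kearns} M. Kearns, Y. Mansour, and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Mach. Learn.}, vol. 49, 2002.
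\bibitem{grill} J.-B. Grill, O. Darwiche Domingues, P. M\'enard, R. Munos, and M. Valko, ``Planning in entropy-regularized Markov decision processes and games,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{dam} T. Dam, ``Second-order smooth planning with optimal-transport Bellman smoothing,'' arXiv:2609.06484, 2026.
\bibitem{meunier} M. Meunier, C. Reisinger, and Y. Zhang, ``Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo,'' arXiv:2503.21224, 2025.
\bibitem{chen} Y. Chen and D. A. Goldberg, ``Beating the curse of dimensionality in options pricing and optimal stopping,'' arXiv:1807.02227, 2018.
\bibitem{cetin} S. Cetin, Y. Chen, and D. A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.
\bibitem{specht} W. Specht, ``Zur Theorie der elementaren Mittel,'' \emph{Math. Z.}, vol. 74, 1960.
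\bibitem{ortega} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{todorov} E. Todorov, ``Linearly-solvable Markov decision problems,'' in \emph{Proc. NeurIPS}, 2006.
\bibitem{chang} H. S. Chang, R. Givan, and E. K. P. Chong, ``Parallel rollout for online solution of partially observable Markov decision processes,'' \emph{Discrete Event Dyn. Syst.}, vol. 14, 2004.
\bibitem{huber} M. Huber, ``Nearly optimal Bernoulli factories for linear functions,'' \emph{Combin. Probab. Comput.}, vol. 25, 2016.
\bibitem{dughmi} S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh, ``Bernoulli factories and black-box reductions in mechanism design,'' in \emph{Proc. STOC}, 2017.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol. 63, 2015.
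\bibitem{bendavid} S. Ben-David and E. Blais, ``A tight composition theorem for the randomized query complexity of partial functions,'' in \emph{Proc. FOCS}, 2020.
\bibitem{sleator} D. D. Sleator and R. E. Tarjan, ``A data structure for dynamic trees,'' \emph{J. Comput. Syst. Sci.}, vol. 26, 1983.
\bibitem{bercu} B. Bercu and A. Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol. 18, 2008.
\bibitem{kung} H. T. Kung and J. F. Traub, ``Optimal order of one-point and multipoint iteration,'' \emph{J. ACM}, vol. 21, 1974.
\end{thebibliography}

\end{document}
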